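# How Much Attention Does a Multi-Set Transformer Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much attention a multi-set transformer needs to be a universal approximator. We allow any number of sets and any strongly connected pattern of attention links, and we measure attention by the total size of all heads in the network. For uniform approximation the optimal amount is $\Theta(1+s)$, where $s$ is the largest value of $\min(n_a,n_b)$ over missing links $a\to b$ and $n_a$ is the size of set $a$. The constants depend only on the input dimension and the number of sets. Thus a bounded number of heads serves all set sizes exactly when every self-attention and cross-attention link is present. We also find the dependence on accuracy for Hölder targets, sharply for two sets and up to a logarithm in general. For $L^p$ approximation on $K$ sets, $2K-1$ heads of size one are sufficient and necessary on every pattern.

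## 1 Introduction

Many learning problems ask for a function of several unordered sets. Selby et al. (2022) introduced the multi-set transformer for such problems. In each block, every set attends to itself and to the other set. They proved that these networks approximate all continuous, compactly supported, partially permutation equivariant functions of two sets. Their proof uses a number of attention layers that grows with the accuracy, and it controls only an integral error at fixed set sizes. It leaves open whether all four attention modules are needed, and how many heads they must contain.

This work answers both questions for any number of sets. The answer depends on the norm. In $L^p$, two sets need three scalar heads in the entire network, and self-attention can be dropped. In the uniform norm, the full architecture needs a number of heads independent of the target, the accuracy and the set sizes. Removing any one link makes the requirement linear in the size of the smaller set on that link. Our constructions use one head of size one and one hidden neuron per module. Our lower bounds allow arbitrary width and arbitrary continuous feedforward maps.

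## 2 Related Work

The theorem of Selby et al. builds on Yun et al. (2020a). For a single set, Kajitsuka and Sato (2024) showed that one attention layer suffices in $L^p$, and He et al. (2026) give rates with one active attention layer. Yun et al. (2020b) and Cheng et al. (2025) give $L^p$ criteria for sparse and more general attention.

Uniform approximation at a fixed size was obtained by Alberti et al. (2023) and Siegel et al. (2026), with dimensions that grow with the number $n$ of tokens. The positional construction of de Feo (2026) uses heads of total size at least $nd$. The closest upper bound is that of Furuya et al. (2025). It is uniform over all sizes at fixed width, but it does not bound the number of attention layers. Liu et al. (2025) and Furuya et al. (2026) prove universality results related to cross-attention. These works do not determine the attention required by a given pattern of links.

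The closest lower bounds are those of Wagstaff et al. (2022) and Syed et al. (2026), who apply the Borsuk–Ulam theorem to a single pooling layer. We combine that theorem with the cut-and-paste argument of communication complexity to treat arbitrary depth. Communication with real numbers goes back to Abelson (1980). Sanford et al. (2023) split softmax sums between two parties to prove lower bounds at finite precision.

Our constructions borrow shifted grids from Kolmogorov (1957), digit encodings of sets from Zaheer et al. (2017), one-neuron residual layers from Lin and Jegelka (2018), and registers from Kidger and Lyons (2020). The count $2K-1$ adapts the one-way gossip argument of Harary and Schwenk (1974).

## 3 Method

### 3.1 Background

A set is a nonempty finite list of tokens, with repetitions allowed. A head of size $m$ with source set $Z$ sends a token $z\in\mathbb R^w$ to

$$
W_O\,\frac{\sum_{z'\in Z}e^{\langle W_Qz,W_Kz'\rangle}\,W_Vz'}{\sum_{z'\in Z}e^{\langle W_Qz,W_Kz'\rangle}},\qquad W_Q,W_K,W_V,W_O^\top\in\mathbb R^{m\times w}.\tag{1}
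$$

We write $\mathrm{MHA}(Y,Z)$ for a sum of $h$ such heads applied to each token of $Y$. We write $\mathrm{FF}$ for a tokenwise ReLU network with biases and one hidden layer of $r$ neurons.

### 3.2 Multiple Sets

Let $K\ge2$, and let $G$ be a directed graph on $\{1,\dots,K\}$, with loops allowed. A *link* $a\to b$ lets set $b$ attend to set $a$. A block computes

$$
A_{ab}=Z_b+\mathrm{MHA}_{ab}(Z_b,Z_a),\qquad T_{ab}=A_{ab}+\mathrm{FF}_{ab}(A_{ab}),\qquad Z_b'=Z_b+g_b\big((T_{ab})_{a\to b}\big).
$$

As in the proof of Selby et al., layer normalization is omitted and the tokenwise merge $g_b$ is taken linear. Their main model has $K=2$ and all four links. Their Cross-Only model has no loops. We always assume that $G$ is strongly connected, since otherwise some set cannot influence another.

Let $\mathcal T_G^{h,m,r}(w)$ be the class of compositions of such blocks, preceded and followed by tokenwise linear maps $\mathbb R^d\to\mathbb R^w$ and $\mathbb R^w\to\mathbb R^d$. These two maps are omitted when $w=d$.

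For lower bounds we use a larger class $\mathcal N_G$. It allows any width, any heads on the links of $G$, and arbitrary continuous tokenwise maps anywhere. This includes nonlinear merges and layer normalization with its usual positive regularizer.

### 3.3 Attention Cost

The *cost* of a network is the sum, over all blocks and links, of the sizes of the heads with $W_O\ne0$. Our constructions have at most one such head in each block, so their cost also counts the blocks that use attention.

## 4 Theoretical Analysis

We begin with notation. Fix sizes $n_1,\dots,n_K$. A map from $\prod_a\mathbb R^{d\times n_a}$ to itself is *partially equivariant* if it commutes with separate permutations of the sets. Let $\mathcal F_{PPE}$ be the class of continuous, compactly supported maps of this kind. Let $d_p$ be the $L^p$ distance over the whole space. The earlier result reads as follows.

**Theorem 4.1 (Selby et al., 2022).** *Let $K=2$, let $G$ have all four links, and let $1\le p<\infty$. For every $f\in\mathcal F_{PPE}$ and $\epsilon>0$, some $g\in\mathcal T_G^{2,2,4}(d)$ satisfies $d_p(f,g)\le\epsilon$.*

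Their statement also lists $p=\infty$, but the proof passes through Proposition 4 of Yun et al. (2020a), which requires $p<\infty$.

For uniform approximation, give $\Omega=[0,1]^d$ the maximum norm $\|\cdot\|$. Let $\mathcal P$ be the compact space of probability measures on $\Omega$ with the 1-Wasserstein distance $\mathsf W$. A *target* is a family of continuous maps $F_b:\Omega\times\mathcal P^K\to\mathbb R^d$. It prescribes the output $F_b(x,\mu)$ at a token $x\in X_b$, where $\mu=(\mu_1,\dots,\mu_K)$ lists the empirical measures of the input sets.

At fixed sizes, every continuous partially equivariant map on inputs from $\Omega$ has this form. Indeed, its output at $x$ is constant on the fibres of the map sending the input to $(x,\mu)$. It descends continuously by compactness and extends by Tietze's theorem.

We also allow $n_a=\infty$, meaning that $X_a$ may have any finite size. The *error* of a network is the supremum, over all permitted inputs and all tokens, of the distance between its output and the prescribed output. Define

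$$
s=\max\{\min(n_a,n_b):\ a\not\to b\},\tag{2}
$$

where $a=b$ is allowed, and $s=0$ if no link is missing. Our main theorem is the following.

**Theorem 4.2.** *There is an absolute constant $C$ for which the following hold whenever $s<\infty$.*

1. *For every target and every $\epsilon>0$, some $g\in\mathcal T_G^{1,1,1}(Cd)$ has error at most $\epsilon$ and cost at most $CK^2d^3(1+K^2ds)$. If all $n_a\le s$, cost $CK^2ds$ suffices.*
2. *For some target and some $\epsilon>0$, every $g\in\mathcal N_G$ with error at most $\epsilon$ has cost at least $d(1+s)/14$.*

*If $s=\infty$, no finite cost suffices for all targets and accuracies.*

We can also describe the cost at a given accuracy. For $0<\alpha\le1$, call a target *$\alpha$-Hölder* if

$$
\|F_b(x,\mu)-F_b(x',\mu')\|\le\Big(\|x-x'\|+\sum_a\mathsf W(\mu_a,\mu_a')\Big)^\alpha .
$$

**Theorem 4.3.** *Let $0<\epsilon<1/2$ and $\sigma=\min(s,\epsilon^{-d/\alpha})$, where $s=\infty$ is allowed. There are constants $c_1,c_2>0$, depending only on $K,d,\alpha$, with the following properties.*

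1. *Every $\alpha$-Hölder target is approximated with error at most $\epsilon$ by some $g\in\mathcal T_G^{1,1,1}(Cd)$ of cost at most $c_2(1+\sigma)$.*
2. *For some $\alpha$-Hölder target, every $g\in\mathcal N_G$ with error at most $\epsilon$ has cost at least $c_1(1+\sigma)/\log(2+\sigma)$.*
3. *The logarithm can be removed if the maximum in (2) is attained at a pair that also satisfies $b\not\to a$. In particular, the optimal cost is $\Theta(1+\sigma)$ when $G$ is symmetric, which includes every case with $K=2$.*

For finite $p$, the graph does not affect the cost and no extra width is needed.

**Theorem 4.4.** *Let the sizes be finite and $1\le p<\infty$. For every $f\in\mathcal F_{PPE}$ and $\epsilon>0$, some $g\in\mathcal T_G^{1,1,1}(d)$ of cost $2K-1$ satisfies $d_p(f,g)\le\epsilon$. If all $n_a\ge2$, the networks in $\mathcal N_G$ with fewer than $2K-1$ nonzero heads, of any sizes, are not universal in $d_p$.*

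Theorem 4.4 contains Theorem 4.1, because unused parameters can be set to zero. The upper bounds of Theorems 4.2 and 4.3 are proved in Appendix B, their lower bounds in Appendix C, and Theorem 4.4 in Appendix D. We record two consequences.

**Corollary 4.5.** *Uniform universality is possible at a cost independent of the set sizes if and only if $G$ has all $K^2$ links. For the two-set Cross-Only model, the optimal cost is $\Theta(d\max(n_1,n_2))$, with absolute constants.*

To see this, note that $s=0$ when all links are present, while a missing link gives $s=n$ when all sizes equal $n$. For Cross-Only we have $s=\max(n_1,n_2)$, so the second upper bound of Theorem 4.2 applies.

**Corollary 4.6.** *At finite sizes, part 1 of Theorem 4.2 also holds for $f\in\mathcal F_{PPE}$ with the distance $d_\infty$ on the whole space. All the upper bounds also hold for partially invariant functions after max pooling.*

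For the first claim, rescale so that $f$ vanishes unless all tokens lie in the interior of $\Omega$. Clipping the tokens to $\Omega$ leaves $f$ unchanged and needs no attention (Appendix A). For the second claim, follow Selby et al. and copy the invariant value to every token. Max pooling does not increase the error.

### 4.1 Scaling

Table 1 lists the optimal costs for two sets.

| Links | $L^p$, $p<\infty$ | Uniform, fixed sizes | Hölder, all sizes, error $\epsilon$ |
|---|---|---|---|
| All four | $3$ | $\Theta(1)$ | $\Theta(1)$ |
| No loop on $X_1$ | $3$ | $\Theta(n_1)$ | $\Theta(\epsilon^{-d/\alpha})$ |
| Cross-Only | $3$ | $\Theta(\max(n_1,n_2))$ | $\Theta(\epsilon^{-d/\alpha})$ |

*Table 1: Optimal attention cost, for fixed $d,\alpha$ and $n_1,n_2\ge2$.*

Because the cost sums over blocks, these bounds also constrain depth. A Cross-Only network with two heads of size two on each link needs at least $d(1+\max(n_1,n_2))/112$ blocks for uniform universality, at any width.

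## 5 Discussion and Conclusion

All strongly connected patterns are universal, and in $L^p$ they need equally many heads. The uniform norm singles out the full architecture. An indirect route cannot replace a missing link, because an intermediate set whose tokens coincide passes on only one vector per head.

Our upper bounds concern attention and width. We do not bound the number of feedforward blocks or the size of the weights, and we assume exact real arithmetic. The uniform results use width $Cd$, and we make no claim about $p=\infty$ at width $d$. Two quantitative gaps remain: the general dependence on $K$ and $d$, and the logarithm in Theorem 4.3 for links missing in only one direction.

## References

- H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM*, 1980.
- S. Alberti, N. Dern, L. Thesing, G. Kutyniok. Sumformer: Universal approximation for efficient transformers. arXiv:2307.02301, 2023.
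- J. Cheng, T. Lin, Z. Shen, Q. Li. A unified framework for establishing the universal approximation of transformer-type architectures. arXiv:2506.23551, 2025.
- F. de Feo. Approximation theory for transformers. arXiv:2612.28866, 2026.
- T. Furuya, M. V. de Hoop, G. Peyré. Transformers are universal in-context learners. *ICLR*, 2025.
- T. Furuya, N. H. Nelsen, F. Cole. Universal approximation of measure-to-measure operators by pushforwards. arXiv:2609.35483, 2026.
- F. Harary, A. J. Schwenk. The communication problem on graphs and digraphs. *J. Franklin Inst.*, 1974.
- X. He, Y. Jiao, X. Lu, J. Z. Yang. Approximation error upper and lower bounds for Hölder class with transformers. arXiv:2605.07463, 2026.
- T. Kajitsuka, I. Sato. Are transformers with one layer self-attention using low-rank weight matrices universal approximators? *ICLR*, 2024.
- P. Kidger, T. Lyons. Universal approximation with deep narrow networks. *COLT*, 2020.
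- A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR*, 1957.
- M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
- H. Lin, S. Jegelka. ResNet with one-neuron hidden layers is a universal approximator. *NeurIPS*, 2018.
- H. Liu, J. Y.-C. Hu, Z. Song, H. Liu. Attention mechanism, max-affine partition, and universal approximation. arXiv:2504.19901, 2025.
- C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of transformers. *NeurIPS*, 2023.
- K. A. Selby, A. Rashid, I. Kobyzev, M. Rezagholizadeh, P. Poupart. Learning functions on multiple sets using multi-set transformers. *UAI*, 2022.
- J. W. Siegel, S. Hordan, H. Lawrence, A. Syed, N. Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370, 2026.
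- A. Syed, A. Nambiar, J. W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.
- E. Wagstaff, F. B. Fuchs, M. Engelcke, M. A. Osborne, I. Posner. Universal approximation of functions on sets. *JMLR*, 2022.
- C. Yun, S. Bhojanapalli, A. S. Rawat, S. Reddi, S. Kumar. Are transformers universal approximators of sequence-to-sequence functions? *ICLR*, 2020a.
- C. Yun, Y.-W. Chang, S. Bhojanapalli, A. S. Rawat, S. Reddi, S. Kumar. $O(n)$ connections are expressive enough: Universal approximability of sparse transformers. *NeurIPS*, 2020b.
- M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, A. Smola. Deep Sets. *NeurIPS*, 2017.

## A Elementary Steps

Blocks with $h=m=r=1$ can apply each of the following steps exactly to one set $b$, leaving the other sets fixed:

- an affine map;
- a one-neuron map $z\mapsto z+u(v^\top z+\beta)_+$;
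- the addition of one head of size one on a link $a\to b$.

Set the merges of the other sets to zero, and let $g_b$ read a single $T_{ab}$. With zero attention and zero FF, the merge gives any linear map. With $g_b=T_{ab}$, the block gives $2z$ plus a constant, a neuron or a head. A second block then halves the result. Note that clipping a coordinate from above or below is a one-neuron map.

We also fix a *schedule* of $2K-1$ links. First take any link $o\to o'$ with $o'\ne o$. Next take a spanning tree directed towards $o$, with each link listed after those below it. Finally take a spanning tree directed away from $o$, starting at the root. For every pair $a,b$, including $a=b$, some nonempty walk from $a$ to $b$ uses links in the order of this schedule.

## B Proof of the Upper Bounds

The proof has four stages:

1. Reduce networks to programs that can compute sums over intervals of labels.
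2. Reduce the target to functions of histograms.
3. Evaluate such functions at bounded cost on fully linked sets.
4. Handle the remaining sets in $O(Kds)$ rounds.

All implied constants in this appendix are absolute.

### B.1 Programs

Each token carries real registers. The first $d$ hold its input $x$ and never change. Write $\mathbb E_a$ for the average over the tokens of set $a$. Call a finite family of continuous functions *separated* if their closed supports are pairwise disjoint.

A *program* is a finite sequence of instructions. Each overwrites one register of every token $z$ of some set $b$ with one of the following.

- **(T)** A continuous function of $z$. This has cost $0$.
- **(H)** The value $\mathbb E_a[e^{q(z)k(z')}v(z')]/\mathbb E_a[e^{q(z)k(z')}]$, where $a\to b$ and $q,k,v$ are continuous real functions. This has cost $1$.
- **(R)** The value $\sum_t\chi_t(z)\sum_{l\in I_t}\mathbb E_a\theta_l$, where $a\to b$, the families $(\chi_t)$ and $(\theta_l)_{l=1}^m$ are separated, and each $I_t\subseteq\{1,\dots,m\}$ is an interval. This has cost $24$.

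**Lemma B.1.** *A program with $w$ registers and cost $H$ is a limit of networks in $\mathcal T_G^{1,1,1}(w+O(1))$ of cost at most $H$. The convergence is uniform over inputs from $\Omega$ of all sizes.*

*Proof.* Measure states in the maximum norm over tokens and registers. Each instruction preserves boundedness and is uniformly continuous on bounded states, in both cases uniformly in the sizes. For (H), this holds because changing all logits by at most $\delta$ changes each softmax weight by a factor of at most $e^{2\delta}$. It therefore suffices to approximate each instruction on bounded states, using $O(1)$ reusable scratch registers.

One-hidden-layer ReLU networks are dense in the continuous functions on a compact set (Leshno et al., 1993). To approximate (T), accumulate such a network in a scratch register, one neuron at a time, and then move the result by an affine step. For (H), write $q,k,v$ to scratch registers and apply one head.

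We now approximate (R) using (T) and (H). Splitting $\theta_l$ into positive and negative parts, and $I_t$ into a difference of prefixes, gives four instances with $\theta_l\ge0$ and $I_t=\{1,\dots,i_t\}$. We handle each with six heads.

Put $\theta=\sum_l\theta_l$. By Tietze's theorem, choose a continuous $\ell(z')\in[1,m]$ equal to $l$ on $\operatorname{supp}\theta_l$, and a continuous $i(z)\in[0,m]$ equal to $i_t$ on $\operatorname{supp}\chi_t$. Define

$$
P_-=\mathbb E_a[\theta 1_{\ell\le i}],\qquad P_+=\mathbb E_a[\theta 1_{\ell>i}].
$$

It is enough to approximate $P_-$ where $i=i(z)$ is an integer, and then multiply by $\sum_t\chi_t(z)$.

Two heads compute $S_0=\mathbb E_a\theta$ and $S_1=\mathbb E_a[\theta\ell]$. The weights

$$
\pi_\pm=\exp\big(-\Lambda^{\pm(i+1/2-\ell)}\big)\in(0,1]
$$

have the form $e^{q(z)k(z')}$. Where $\theta>0$, the label $\ell$ is an integer. There $\pi_-\to1_{\ell\le i}$ and $\pi_+\to1_{\ell>i}$ uniformly as $\Lambda\to\infty$. Four more heads compute

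$$
u_\pm=\mathbb E_a[\pi_\pm\theta]/\mathbb E_a\pi_\pm,\qquad v_\pm=\mathbb E_a[\pi_\pm\theta\ell]/\mathbb E_a\pi_\pm .
$$

Fix $\tau>0$. Let $y_\pm$ be $v_\pm/\max(u_\pm,\tau)$, with $y_-$ clipped to $[0,i]$ and $y_+$ to $[i+1,m+1]$. Let $y_\pm^*$ be the $\theta$-weighted mean of $\ell$ on the corresponding side, or any point of the clipping interval if $P_\pm=0$. Since $S_0=P_-+P_+$ and $S_1=P_-y_-^*+P_+y_+^*$,

$$
\frac{S_0y_+-S_1}{y_+-y_-}-P_-=\frac{P_-(y_--y_-^*)+P_+(y_+-y_+^*)}{y_+-y_-}.
$$

The denominator is at least $1$. A side with $P_\pm\le2\tau$ contributes at most $2\tau m$. On a side with $P_\pm>2\tau$, we have $u_\pm\ge\mathbb E_a[\pi_\pm\theta]\ge\tau$ for large $\Lambda$. The normalizer then cancels in $v_\pm/u_\pm$, and $y_\pm\to y_\pm^*$ uniformly. Choosing $\tau$ small and then $\Lambda$ large finishes the proof. ∎

A *global sum* $\sum_a\mathbb E_a\gamma_a$, with each $\gamma_a$ continuous, can be delivered to all tokens at cost $2K-1$. Use (H) with $q=0$ along the schedule. Set $o$ sends its term to $o'$. Every other set sends towards $o$ its own term plus everything it has received. The second tree distributes the total.

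### B.2 Histograms and Quantizers

Fix $N$, and let $c$ range over the $M=(N+1)^d$ points of $\{0,1/N,\dots,1\}^d$. Give $c$ the *colour* $N\sum_ic^i\bmod(d+1)$. In the standard Kuhn triangulation of this grid, the vertices of each simplex have distinct colours. Take its piecewise linear hat functions, subtract $1/(2d+2)$, take positive parts, and renormalize.

This gives a partition of unity $(\psi_c)$ on $\Omega$. Each $\psi_c$ is supported within distance $1/N$ of $c$, and the functions of each colour are separated. Extend them to $\mathbb R^d$ by clipping the argument. Choose also functions $\psi_c^+$ equal to $1$ on $\operatorname{supp}\psi_c$ and separated within each colour.

The *histogram* $h$ has entries $h_{a,c}=\mathbb E_a\psi_c$. The measure $\sum_ch_{a,c}\delta_c$ lies within $1/N$ of $\mu_a$. Let $\Phi_{b,c}(h)$ be $F_b$ evaluated at $c$ and these measures, extended continuously to $[0,1]^{KM}$. For large $N$, uniform continuity gives

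$$
\|F_b(x,\mu)-\Phi_{b,c}(h)\|\le\epsilon/2\qquad\text{whenever }\psi_c(x)>0.\tag{3}
$$

So it suffices for each token $x\in X_b$ to compute, with arbitrarily small error, some convex combination of the $\Phi_{b,c}(h)$ with $\psi_c(x)>0$.

Call set $a$ *loaded* if, for every colour $j$ and every $c$ of that colour, a register $y_j$ equals $h_{a,c}$ at all tokens with $\psi_c(x)>0$. A set with a loop can be loaded by one instruction (R) per colour, using $\chi_c=\psi_c^+$, $\theta_c=\psi_c$ and singleton intervals. Any set can be loaded by $M$ global sums, adding $\psi_c^+(x)h_{a,c}$ to $y_j$ for each $c$ in turn. In a loaded set, every continuous $\phi$ vanishing near $0$ satisfies

$$
\mathbb E_a\big[\psi_c(x)\,\phi(y_j)/y_j\big]=\phi(h_{a,c}),\tag{4}
$$

where $\phi(y)/y$ is taken to be $0$ at $y=0$.

Next we define quantizers, given integers $L$ and $R$. Choose disjoint nondegenerate closed intervals $J_1<\dots<J_R$ in $(0,1)$. The *windows* of index $r$ are $(i+J_r)/L$ for $0\le i<L$. Let $Q_r$ be continuous with $Q_r(0)=0$, rising linearly by $1$ across each such window and constant elsewhere. Choose a separated family $\beta_r:\mathbb R\to[0,1]$, supported in $(0,1)$, with $\beta_r=1$ on the windows of index $r$. Then:

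- **(Q1)** For $u\in[0,1]$ we have $|Q_r(u)/L-u|\le1/L$. If $\beta_r(u)<1$, then $Q_r(u)\in\{0,\dots,L\}$.
- **(Q2)** Each $u$ has $\beta_r(u)>0$ for at most one $r$.
- **(Q3)** The differences $Q_r-Q_{r+1}$ with $r$ of a fixed parity are separated.

Property (Q3) holds because $Q_r-Q_{r+1}$ is supported in $\bigcup_i(i+\operatorname{conv}(J_r\cup J_{r+1}))/L$. All these functions vanish near $0$.

### B.3 Construction for Fully Linked Sets

**Lemma B.2.** *Let $B$ be a nonempty family of sets with $a\to b$ for all $a,b\in B$, and let $h_B$ be their histogram. Suppose all their tokens hold a common vector $\xi$ from a compact subset of $\mathbb R^2$. Let $\Psi_{b,c}(\xi,h_B)$ be continuous real functions, and let $\eta>0$. Then a program with $O(d)$ registers and cost $O(K^2d^2)$ gives every token $x\in X_b$, $b\in B$, the value $\sum_c\psi_c(x)\Psi_{b,c}(\xi,h_B)$ up to error $\eta$.*

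The idea is that each token tries its own quantizer. A quantizer fails only when some histogram entry falls in one of its windows. The tokens holding that entry can detect this, and they try the next quantizer on behalf of the original token. All these attempts run in parallel.

*Proof.* Load the sets in $B$, and list the entries of $h_B$ as $h_1,\dots,h_P$, where $P=|B|M$. Call each of the $P$ pairs $t=(b,c)$ a *task*. Choose $L$ so that moving $h_B$ by at most $1/L$ in $[0,1]^P$ changes every $\Psi_t$ by at most $\eta$. Take $R=P(P+1)$, and give each task its own run of indices $r_t,\dots,r_t+P$. Define

$$
\Gamma_r=\sum_{i=1}^P(L+1)^{i-1}Q_r(h_i),\qquad E_r=\sum_{i=1}^P\beta_r(h_i),\qquad\lambda_r=(1-E_r)_+ .\tag{5}
$$

If $\lambda_r>0$, then by (Q1) the code $\Gamma_r$ is an integer whose digits determine $h_B$ up to $1/L$. For $r$ in the run of $t$, evaluate $\Psi_t$ at the decoded point, and interpolate linearly between integer codes. This gives a continuous function $V_r$ of $(\xi,\Gamma_r)$ with

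$$
|V_r-\Psi_t(\xi,h_B)|\le\eta\qquad\text{whenever }\lambda_r>0.\tag{6}
$$

*Lookups.* Fix a set in $B$ and pairwise disjoint closed conditions $U_r$ on the registers $x,y_0,\dots,y_d$. We claim that, at cost $O(Kd)$, every token satisfying $U_r$ can obtain $\lambda_r$ and $\lambda_rV_r$.

Choose a separated family with $\chi_r=1$ on $U_r$. Fix a source $a\in B$ and a colour $j$, and let sums over $c$ run over that colour. By (4), the corresponding entries contribute $\mathbb E_a\theta_r$ to $E_r$, where

$$
\theta_r=\sum_c\psi_c(x)\beta_r(y_j)/y_j .\tag{7}
$$

This family is separated, so one instruction (R) delivers the contribution.

For $\Gamma_r$, write $Q_r=Q_R+\sum_{l=r}^{R-1}(Q_l-Q_{l+1})$. By (4), the first term contributes a plain average. If $i(a,c)$ is the position of $h_{a,c}$ in our list, term $l$ contributes the average of

$$
\sum_c(L+1)^{i(a,c)-1}\psi_c(x)\,(Q_l-Q_{l+1})(y_j)/y_j .
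$$

By (Q3), two instructions (R), one for each parity, deliver the sum over $l\ge r$. Accumulating over $a$ and $j$ gives $E_r$ and $\Gamma_r$. Instructions (T), with $\chi_r$ selecting the decoder, then prove the claim.

*First attempts.* For each $b\in B$ and each colour, perform a lookup with $U_{r_t}=\{x\in\operatorname{supp}\psi_c\}$, where $t=(b,c)$ and $c$ has that colour. Store $\lambda_{r_t}$ and $\lambda_{r_t}V_{r_t}$ in two accumulators reserved for the colour.

*Further attempts.* For each $a\in B$ and colour $j$, perform a lookup with $U_{r+1}=\{y_j\in\operatorname{supp}\beta_r\}$ for $r<R$. Multiply (7) by either of the two resulting registers. We obtain separated families with averages

$$
\lambda_{r+1}\sum_c\beta_r(h_{a,c})\qquad\text{and}\qquad\lambda_{r+1}V_{r+1}\sum_c\beta_r(h_{a,c}).
$$

For every receiving set $b\in B$ and receiving colour, apply (R) to these families. For the task $t=(b,c')$, use $\chi_t=\psi_{c'}^+$ and $I_t=\{r_t,\dots,r_t+P-1\}$. Add the results to the accumulators.

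At the end, a token $x\in X_b$ with $\psi_c(x)>0$ holds, for $t=(b,c)$,

$$
\mathrm{den}_t=\lambda_{r_t}+\sum_{r\in I_t}E_r\lambda_{r+1},\qquad
\mathrm{num}_t=\lambda_{r_t}V_{r_t}+\sum_{r\in I_t}E_r\lambda_{r+1}V_{r+1}.
$$

By (Q2), some index among the $P+1$ in the run has $E_r=0$. Let $r$ be the first index of the run with $E_r\le1/2$. Either $r=r_t$ and $\lambda_r\ge1/2$, or $E_{r-1}\lambda_r\ge1/4$. Hence $\mathrm{den}_t\ge1/4$.

By (6), the ratio $\mathrm{num}_t/\max(\mathrm{den}_t,1/4)$ is within $\eta$ of $\Psi_t$. Weight the ratio of each colour by the sum of the $\psi_c(x)$ of that colour, and add.

We used $O(Kd)$ lookups and $O(K^2d^2)$ further instructions. Each token keeps three registers per colour, and the other working registers are reused. ∎

### B.4 Proof of Theorem 4.2, Part 1

If $s=0$, apply Lemma B.2 to all the sets, once for each coordinate of $\Phi_{b,c}$. The cost is $O(K^2d^3)$, and (3) and Lemma B.1 finish the proof.

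Suppose $1\le s<\infty$. Let $S=\{a:n_a\le s\}$, and let $B$ be its complement. By (2), all links within $B$ are present, including loops. Put $\rho=4(d+1)s$ and $R=Kds+\rho$. Take $R$ quantizers with $L$ large, separately from those inside Lemma B.2. We now apply them to the coordinates of the small sets:

$$
\Gamma_r=\sum_{a\in S}\sum_{x\in X_a}(s+1)^{a(L+1)^d+\sum_{i=1}^d(L+1)^{i-1}Q_r(x^i)},\qquad
E_r=\sum_{a\in S}\sum_{x\in X_a}\sum_{i=1}^d\beta_r(x^i).
$$

Both are global sums, because the sizes of these sets are fixed. Put $\lambda_r=(1-E_r)_+$ and $\Lambda_r=\lambda_1+\dots+\lambda_r$. By (Q2), at most $Kds$ indices have $E_r>0$. Hence $\Lambda_R\ge\rho$.

If $\lambda_r>0$, the digits of $\Gamma_r$ in base $s+1$ count the tokens of each small set at each quantized position. Let $\hat h^r$ be the histogram of these quantized sets. Linear interpolation between the finitely many codes makes $\hat h^r$ a continuous function of $\Gamma_r$, with values in a product of probability simplices. For large $L$, it is uniformly as close as we wish to the true histogram $h_S$ whenever $\lambda_r>0$.

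The program has $R$ rounds. In round $r$, two global sums give every token $\lambda_r$ and $\xi=(\Gamma_r,\Lambda_r)$.

*Outputs on large sets.* By $d$ uses of Lemma B.2, a token $x\in X_b$ with $b\in B$ approximates $\sum_c\psi_c(x)\Phi_{b,c}(\hat h^r,h_B)$. It accumulates these vectors with weights $\lambda_r$ and finally divides by $\Lambda_R$.

*Outputs on small sets.* Fix $b\in S$ and an order on the grid points. Cut $[0,\rho]$ into consecutive intervals of lengths $\rho\hat h^r_{b,c}$. Let $\zeta_c^r$ be the distance from $\Lambda_r$ to the complement in $\mathbb R$ of the interval of $c$. These numbers are continuous in $\xi$, and at most one of them is nonzero. Put

$$
V_r=\sum_c\zeta_c^r\,\Phi_{b,c}(\hat h^r,h_B).
$$

If $B$ is empty, each token computes $V_r$ by (T). Otherwise, compute each coordinate approximately by Lemma B.2 with all tasks equal. Then deliver its average over one large set by a global sum.

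A token $x\in X_b$ multiplies $V_r$ by $\lambda_r\sum_c\psi_c(x)\zeta_c^r$ and accumulates the result. Up to the error from Lemma B.2, it obtains the first of the sums

$$
\sum_{r,c}\lambda_r\psi_c(x)(\zeta_c^r)^2\,\Phi_{b,c}(\hat h^r,h_B),\qquad
\sum_{r,c}\lambda_r\psi_c(x)(\zeta_c^r)^2 .
$$

It accumulates the second sum exactly and outputs the ratio.

We check that the second sum is positive. Some $c$ has $\psi_c(x)\ge1/(d+1)$, and so $\rho h_{b,c}\ge4$. The interval of $c$ formed from the true histogram therefore contains some $[u,u+4]\subseteq[0,\rho]$. The first $r$ with $\Lambda_r\ge u+1$ has $\lambda_r>0$ and $\Lambda_r<u+2$. For large $L$, replacing the true histogram by $\hat h^r$ moves the endpoints by less than $1$. Hence $\zeta_c^r>0$.

The second sum is a continuous function of the small sets, which range over a compact space. It is therefore bounded away from zero, and the division is an instruction (T). Choose $L$ first, and then choose $\eta$ in Lemma B.2 sufficiently small. Every output is now arbitrarily close to a convex combination of the kind required after (3).

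There are $O(Kds)$ rounds. Each uses Lemma B.2 and global sums $O(Kd)$ times, so the total cost is $O(K^4d^4s)$. If $B$ is empty, each round uses only two global sums, and the cost is $O(K^2ds)$. Registers are reused between rounds, so $O(d)$ suffice. Lemma B.1 completes the proof. ∎

### B.5 Proof of Theorem 4.3, Part 1

For a Hölder target, (3) holds with $N=\lceil(K+1)(2/\epsilon)^{1/\alpha}\rceil$. Load all the sets by global sums. Define (5) for the entire histogram, with $P=KM$, $R=P+1$ and $L$ large.

By (4), each $\Gamma_r$ and $E_r$ is a global sum. By (Q2), $\sum_r\lambda_r\ge1$. Let $\hat h^r$ be the histogram decoded from $\Gamma_r$, interpolated between integer codes. Each token averages the vectors $\sum_c\psi_c(x)\Phi_{b,c}(\hat h^r)$ with weights $\lambda_r$.

This uses $O(d)$ registers and has cost $O(K^2M)$, which is at most $\epsilon^{-d/\alpha}$ times a constant depending on $K,d,\alpha$. Take the cheaper of this construction and that of Theorem 4.2. ∎

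## C Proof of the Lower Bounds

We use the Borsuk–Ulam theorem: if $k<D$, a continuous map $S^{D-1}\to\mathbb R^k$ takes equal values at some pair of antipodes. It applies equally to the boundary of a $D$-dimensional cube, with reflection in the centre. Whenever a size is $\infty$, we restrict that set to a sufficiently large finite size. Unspecified components of targets are zero.

### C.1 Collapsed Sets

Call a set *collapsed* if all its tokens are equal. It stays collapsed throughout any network. A head with a collapsed source returns the same value vector for every query. Although we use repeated tokens, the bounds also hold for inputs with distinct tokens, by continuity.

**Lemma C.1.** *Let $g\in\mathcal N_G$ have cost $H$. Let $u,v$ range over $S^{D-1}$, and let all input sets other than $X_a,X_b$ be collapsed at the origin.*

1. *Let $a\ne b$, let $X_b$ be fixed, and let $X_a$ depend continuously on $u$. Suppose that $a\not\to b$, or that $X_a$ is always collapsed. If $H<D$, then some $u$ and $-u$ give the same outputs on $X_b$.*
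2. *Suppose $a\not\to b$ and $b\not\to a$, possibly with $a=b$. Let $U$ be a group of tokens of $X_a$, with $U=X_a$ if $a\ne b$. In the input $\mathbf X(u,v)$, let $U$ depend continuously on $u$, and let the other tokens depend continuously on $v$. If $3H<D$, then for some $u$ the inputs $\mathbf X(u,u)$ and $\mathbf X(-u,u)$ give the same outputs outside $U$.*

*Proof.* In part 1, every head entering $b$ from another set has a collapsed source. The value vectors of these heads form at most $H$ continuous real functions of $u$, and they determine the outputs on $X_b$. Apply Borsuk–Ulam.

In part 2, every head entering or leaving $a$ has a collapsed set at its other end. Run $g$ on $\mathbf X(u,u)$. For each head entering $a$, record the value vector of its source. For each head leaving $a$, record its single query vector and the contributions of $U$ to the numerator and denominator of (1). A head of size $m$ gives at most $2m+1\le3m$ numbers. By Borsuk–Ulam, some $u$ and $-u$ have the same record.

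Now run $g$ on $\mathbf X(-u,u)$. We show by induction over layers that $U$ has its states from $\mathbf X(-u,-u)$, while all other tokens have their states from $\mathbf X(u,u)$. A head entering $a$ returns the recorded vector, which is common to both runs. A head leaving $a$ has the recorded query, so $U$ makes the recorded contributions and the head returns its value from $\mathbf X(u,u)$. No other operation passes information between $U$ and the remaining tokens. ∎

As a first application, collapse $X_1$ at a point of $\partial\Omega$, and let $F_2$ be the mean of $\mu_1$. This target is $\alpha$-Hölder, and its values at antipodal points are at distance $1$. Part 1 gives

$$
H\ge d\qquad\text{for every network with error below }1/2.\tag{8}
$$

This proves Theorem 4.2, part 2, for $s\le13$. It also proves the lower bounds of Theorem 4.3 whenever $\sigma$ is bounded by a constant. We may therefore assume that the integers $k$ and $D$ below are positive. Let $a\not\to b$ attain the maximum in (2).

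### C.2 Construction of the Inputs

Given $q\le n$, put $\ell=1/\lceil q^{1/d}\rceil\ge q^{-1/d}/2$. Let $c_1,\dots,c_q$ be the centres of distinct cubes in the grid of side $\ell$ on $\Omega$. For $\gamma\in([-1,1]^d)^q$, let $Y(\gamma)$ be the set of size $n$ with $\lfloor n/q\rfloor$ tokens at each point $c_i+\ell\gamma_i/4$ and the remaining tokens at the origin. Write $|\gamma|=\sum_i\|\gamma_i\|$.

Group $i$ has mass at least $1/(2q)$. Its distance to every atom of $Y(\gamma')$ is at least $\frac\ell4\min(1,\|\gamma_i-\gamma_i'\|)\ge\frac\ell8\|\gamma_i-\gamma_i'\|$. Identifying sets with their empirical measures, we get

$$
\mathsf W\big(Y(\gamma),Y(\gamma')\big)\ge\frac{\ell}{16q}\,|\gamma-\gamma'|.\tag{9}
$$

### C.3 Case 1: The Reverse Link Is Also Missing

Let $1\le k\le s/2$, $q=2k$ and $D=\lceil kd/2\rceil$. Regard $u\in S^{D-1}$ as the coefficients of a polynomial of degree less than $D$, and evaluate it at $kd$ fixed distinct points. At least $kd-D+1\ge D$ of the values are nonzero. By compactness, the $D$-th largest absolute value is bounded below by some $\tau>0$. Divide the values by $\tau$ and clip them to $[-1,1]$. This gives an odd continuous map

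$$
\gamma:S^{D-1}\to([-1,1]^d)^k,\qquad|\gamma(u)|\ge k/2 .
$$

If $a=b$, take $X_a=Y(\gamma(u),\gamma(v))$, with $U$ the first $k$ groups. If $a\ne b$, take $X_a=Y(\gamma(u),0)$ and $X_b=Y(0,\gamma(v))$. Let $\mu(u,v)$ be the resulting tuple of measures, and let $\Delta=\{\mu(v,v):v\in S^{D-1}\}$. Use the sum of Wasserstein distances on $\mathcal P^K$. By (9), the distance from $\mu(-u,u)$ to any $\mu(v,v)$ is at least

$$
\frac{\ell}{32k}\big(|\gamma(u)+\gamma(v)|+|\gamma(u)-\gamma(v)|\big)\ge\frac{\ell}{32}.
$$

Take the $\alpha$-Hölder target whose first coordinate is $\operatorname{dist}(\mu,\Delta)^\alpha$. By Lemma C.1, part 2, error below $\frac12(\ell/32)^\alpha$ forces $H\ge D/3\ge kd/6$.

For finite $s\ge13$, choosing $k=\lfloor s/2\rfloor$ gives $H\ge d(s-1)/12\ge d(1+s)/14$. For $s=\infty$, the integer $k$ is arbitrary. This proves the lower bounds of Theorem 4.2 in this case.

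For Theorem 4.3, choose $k=\lfloor\min(s/2,c_0\epsilon^{-d/\alpha})\rfloor$. If $c_0=c_0(d,\alpha)$ is small, then $\epsilon<\frac12(\ell/32)^\alpha$. Thus $H\ge c_1(1+\sigma)$, which proves part 3, and part 2 in this case.

### C.4 Case 2: The Reverse Link Is Present

Here $a\ne b$. Let $k\le s$ be finite, put $q=k$, and fix $X_b=Y(0)$.

First take $X_a=Y(u)$, with $u$ on the boundary of $([-1,1]^d)^k$. The map $u\mapsto\mu(u)$ is continuous and injective. By Tietze's theorem, some target satisfies $F_b(c_i,\mu(u))=u_i$. By Lemma C.1, part 1, error below $1$ forces $H\ge kd$. Taking $k=s$, or $k$ arbitrary when $s=\infty$, completes the proof of Theorem 4.2.

For a Hölder target, we need changes in one coordinate to move many tokens. Put $D=\lfloor k/(32\log(k+1))\rfloor\le k/16$. We construct a continuous $\gamma:[0,1]^D\to[-1,1]^k$ with

$$
|\gamma(u)-\gamma(v)|\ge k/4\qquad\text{whenever }\|u-v\|=1.\tag{10}
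$$

Use the quantizers of Section B.2 with $L=1$ and $R=k$, applied coordinatewise, and put $\pi_r(u)=\lfloor Q_r(u)\rfloor\in\{0,1\}^D$. Each coordinate is monotone in $r$, so there are at most $(k+1)^D$ sequences $(\pi_r(u))_r$. If $\|u-v\|=1$, then $\pi_r(u)\ne\pi_r(v)$ for every $r$.

Choose independent uniformly random functions $\phi_r:\{0,1\}^D\to\{\pm1\}$. Consider a pair of sequences that differ at every index. By Hoeffding's inequality, their signs differ at fewer than $k/4$ indices with probability at most $e^{-k/8}$. Since $(k+1)^{2D}e^{-k/8}<1$, some choice of the $\phi_r$ gives at least $k/4$ disagreements for every such pair.

Extend each $\phi_r$ multilinearly, and put $\gamma_r(u)=\phi_r(Q_r(u))$. By (Q1) and (Q2), $Q_r(u)=\pi_r(u)$ for all but at most $D$ indices. At least $k/4-2D\ge k/8$ disagreements therefore remain. Each contributes $2$, which proves (10).

Place $\gamma_r(u)$ in the first coordinate of group $r$, and take $X_a=Y(\gamma(u))$. Put $\delta=\ell/64$ and $A_i=\{Y(\gamma(u)):u_i=1\}$. Let the first coordinate of $F_b$ be

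$$
\max_{i\le D}\big(\delta-\|x-c_i\|-\operatorname{dist}(\mu_a,A_i)\big)_+^\alpha .
$$

This target is $\alpha$-Hölder. At $x=c_i$ it equals $\delta^\alpha$ when $u_i=1$. By (9) and (10), it equals $0$ when $u_i=0$. So it distinguishes every antipodal pair on the boundary of $[0,1]^D$ by $\delta^\alpha$ at some token of $X_b$.

By Lemma C.1, part 1, error below $\delta^\alpha/2$ forces $H\ge D$. Choosing $k=\lfloor\min(s,c_0\epsilon^{-d/\alpha})\rfloor$ with $c_0$ small completes the proof of Theorem 4.3. ∎

## D Proof of Theorem 4.4

The upper bound follows the plan of Yun et al. (2020a): quantize, compute a contextual mapping, and decode. We need two facts about the steps of Appendix A.

- They realize any increasing piecewise linear bijection of a coordinate with finitely many pieces. Start from an affine map and introduce the breakpoints from left to right.
- They can send finitely many distinct points of the first axis to any prescribed points of $\mathbb R^d$. First translate the points to the right of all prescribed images. Then repeatedly move the rightmost remaining point to its image by a step $z\mapsto z+u(z^1-\beta)_+$ that fixes all the others.

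### D.1 Construction of the Contextual Mapping

After an affine step, we may assume that $f$ vanishes unless all tokens lie in $[0,1)^d$. Divide this cube into $L^d$ cells, numbered by $\sum_iL^{i-1}\lfloor Lx^i\rfloor$. Let $\bar f$ be $f$ evaluated at the cell centres, and zero if some token lies outside the cube. For large $L$ we have $d_p(f,\bar f)\le\epsilon/2$.

Suppose each token $x$ holds a scalar $e(x)$ in its first coordinate. Along each link $a\to b$ of the schedule, use a head with zero query to add $\theta$ times the current average of set $a$ to set $b$, where $\theta=2\prod_an_a$. By induction along the schedule, a token $x\in X_b$ ends with

$$
e(x)+\sum_aN_{ab}\sum_{x'\in X_a}e(x'),\qquad N_{ab}=\frac1{n_a}\sum_{\text{walks}}\theta^{\text{length}}.\tag{11}
$$

The last sum is over nonempty walks from $a$ to $b$ in schedule order. Every $N_{ab}$ is a positive even integer.

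Choose positive numbers $e_{a,c}$, increasing in the cell number $c$ and jointly linearly independent over $\mathbb Q$. Suppose each token of set $a$ in cell $c$ holds $e_{a,c}$. Then (11) is an integer combination of these numbers with exactly one odd coefficient. That coefficient identifies the set and cell of $x$. The coefficients then determine all the cell counts. By partial equivariance, the code (11) determines the output of $\bar f$ at $x$.

### D.2 Encoding and Decoding

Let $T$ exceed all of these finitely many codes. The decoder first clips from above at $T$. It then sends each code to its output and $T$ to $0$. Finally it clips every coordinate to $[-\|f\|_\infty,\|f\|_\infty]$.

The encoder depends on an integer $k\ge1$ and has four steps:

1. Apply $t\mapsto t+(k+2)(-t)_+$ to each coordinate. The result is nonnegative, and it is at least $1+1/k$ when $t\notin[-1/k,1+1/k]$.
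2. Apply to each coordinate an increasing piecewise linear bijection $\varphi_k$. Choose it so that $\varphi_k(0)=0$, $\varphi_k(1+1/k)=L^d$, and $\varphi_k(t)\to\lfloor Lt\rfloor$ for almost every $t\in[0,1]$.
3. Replace $z$ by $(\sum_iL^{i-1}z^i,0,\dots,0)$.
4. On set $a$, apply an increasing piecewise linear bijection with $c\mapsto e_{a,c}$ for $0\le c<L^d$ and $L^d\mapsto T$.

Let $g_k$ be the resulting network. All encoded values are positive. If some token lies outside $[-1/k,1+1/k]^d$, it is encoded as at least $T$. Then (11) is at least $T$ at every token, and the entire output is zero.

Thus the $g_k$ are uniformly bounded and vanish outside a common compact set. Since the decoder is continuous, they converge almost everywhere to $\bar f$. Dominated convergence gives $d_p(f,g_k)\le\epsilon$ for large $k$.

### D.3 Optimality

List the nonzero heads of a network in order, breaking ties within a layer arbitrarily. Call set $b$ *informed* once every set, including $b$, has a nonempty walk to $b$ using heads in this order. When the first set becomes informed, every set has been the source of a head, so at least $K$ heads have been used. Each head informs at most one new set. Informing all sets therefore takes at least $2K-1$ heads.

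With fewer heads, some pair $a,b$ has no such walk. By induction over layers, the output at a token of $X_b$ depends only on that token and on the sets with a walk to $b$. Since $n_a\ge2$, it is independent of some token of $X_a$. It is therefore either zero almost everywhere or not in $L^p$. Any $f\in\mathcal F_{PPE}$ with a nonzero component on every set stays at positive distance from all such networks. ∎
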